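# SLOW CONVERGENCE OF STABILIZED NEWTON METHODS FOR TYPICAL DIFFERENTIABLE CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Newton's method for $x=Tx+b$, with $T$ a contraction of $\mathbb R^n$, becomes globally convergent when its direction is suitably mixed with Picard's. It is known that superlinear convergence may be lost for an exceptional $b$. We show that this loss is the rule. Let the mixing weights be taken, in any manner, from a fixed convergent sequence of nonnegative pairs with positive weight on Newton's direction. For a typical everywhere differentiable contraction (Baire category, Lipschitz norm) and almost every $b$, the convergence is neither finite nor superlinear from any rational starting point. The same holds from almost every starting point if the first step is a full Newton step. The cause is that, in these cases, all iterates after $x^1$ lie in any residual set fixed in advance. For a typical Lipschitz contraction and almost all data, the second Newton iterate is a point of non-differentiability.

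## RESUMEN

Se estudia el método de Newton, estabilizado con la dirección de Picard, para $x=Tx+b$. Los pesos se toman de una sucesión convergente fija de pares no negativos, con peso positivo en la dirección de Newton. Para una contracción diferenciable típica (categoría de Baire, norma de Lipschitz) y casi todo $b$, la convergencia no es finita ni superlineal desde ningún punto inicial racional. Lo mismo vale desde casi todo punto inicial si el primer paso es de Newton completo. Para una contracción lipschitziana típica y casi todos los datos, el segundo iterado de Newton es un punto de no diferenciabilidad.

## 1. INTRODUCTION

Picard's iteration solves any contractive fixed point problem, but only at a geometric rate. To accelerate it, González and Tidball [8] mix Newton's and Picard's directions and accept a point when the residual has decreased enough. Their algorithms A1 and A2 converge from every starting point, quadratically for smooth operators and finitely for polyhedric ones. Newton's method is also locally superlinear for regular semismooth equations (see [12], [15]), a class that includes the tame Lipschitz ones [2]. Without such hypotheses there are counterexamples. In Kummer's, the method cycles from almost every starting point (see [11], [12]). In [8, Section 5], A1 never converges faster than $3^{-\nu}$.

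Both examples are piecewise affine away from one point, which is placed at the solution. If a nonzero constant is added to the operator of [8], the solution moves and finite termination returns. Moreover, for any contraction $T$ and almost every $b$, the solution of $x=Tx+b$ is a point where $T$ is differentiable and $T'$ is approximately continuous. These facts suggest that the counterexample is an accident. We ask whether this is so: *what is the rate of the stabilized method for a typical operator and almost all data?*

The accident turns out to be superlinear convergence. We first prove that, for a typical differentiable contraction and almost every $b$, the iterates $x^2,x^3,\dots$ lie in any prescribed residual set, and are continuity points of $T'$ (Theorem 3.1). We then prove that the derivatives at those points are typically unrelated to the derivative at the solution. In consequence, no rule for choosing the weights gives more than geometric convergence (Theorem 4.1). These results hold in every dimension and for all contraction constants. They cover every rational starting point, and almost every starting point when the first step is a full Newton step. The weights must come from a fixed set as in Section 2.3, with positive weight on Newton's direction.

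Two consequences are added. For a typical Lipschitz contraction, Newton's method meets a point of non-differentiability at $x^2$ for almost all data (Theorem 5.1). There are also open sets of differentiable contractions in which, typically and for most $b$, A1 is asymptotically slower than Picard's iteration (Theorem 6.1).

The closest category result is that of Dudák and Steele [5], who describe the attractors of Newton's method for a typical $C^1$ function of one variable, with a fixed right-hand side. The idea of reducing to finitely many tangent lines appears there. Typical bounded derivatives are studied in [3], [16], and typical Lipschitz maps, in the uniform topology, in [6]. Pathological subgradient iterations are given in [4], and worst-case lower bounds for fixed point methods using derivatives in [9]. Our Lemma 3.1 is in the spirit of Alberti's theorem [1], and Lemma 4.1 is a variant in several variables of the constructions of Pompeiu type (see [10]).

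## 2. PROBLEM DESCRIPTION

### 2.1 Elements of the Problem.

We denote by $|\cdot|$ the Euclidean norm and its operator norm. For a Lipschitz map $T:\mathbb R^n\to\mathbb R^n$, let $q(T)$ be its Lipschitz constant and $\|T\|=|T0|+q(T)$. We use three classes of contractions:

$$\mathcal L=\{T: q(T)<1\},\qquad \mathcal D=\{T\in\mathcal L: T\text{ is differentiable everywhere}\},\qquad \mathcal C=\mathcal L\cap C^1 .$$

Each is an open subset of a Banach space with norm $\|\cdot\|$. A property is *typical* in a class if it holds on a residual subset of that class.

**Problem $P_b$:**

$$\boxed{\textit{Given } b\in\mathbb R^n,\textit{ find }\bar x=\bar x(b)\textit{ such that }T\bar x+b=\bar x.}$$

The map $b\mapsto\bar x(b)$ is the inverse of $I-T$. It is a bi-Lipschitz homeomorphism, so it and its inverse preserve null sets and residual sets. Lyapunov's function $V(x)=|Tx+b-x|^2$ satisfies

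$$(1-q(T))\,|x-\bar x|\le \sqrt{V(x)}\le 2\,|x-\bar x|. \tag{1}$$

### 2.2 Continuity Points of the Derivative.

For $T\in\mathcal D$, let $\operatorname{osc}(T',x)$ be the limit, as $r\to0$, of the diameter of $T'(B(x,r))$. We set

$$C(T)=\{x:\operatorname{osc}(T',x)=0\},\qquad \Sigma(T)=\overline{\{T'(x):x\in C(T)\}} .$$

The derivative is a pointwise limit of continuous maps. By Baire's theorem, $C(T)$ is residual and each set $\{x:\operatorname{osc}(T',x)<\sigma\}$, $\sigma>0$, is open and dense. The set $\Sigma(T)$ is a compact subset of $\{A:|A|<1\}$.

### 2.3 Iterative Computation of the Fixed Point.

For $s=(\lambda,\eta)\in[0,\infty)^2$ and $|A|<1$, put

$$H_s(A)=\lambda(I-A)^{-1}+\eta I=(I-A)^{-1}\big((\lambda+\eta)I-\eta A\big).$$

This matrix is invertible unless $s=(0,0)$, and $|H_s(A)^{-1}|\le2/\lambda$ when $\lambda>0$.

We fix a set $\Lambda\subset(0,\infty)\times[0,\infty)$ that contains $(1,0)$ and whose closure $\bar\Lambda$ is compact and countable.

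**Definition.** A *$\Lambda$-sequence* is any sequence satisfying

$$x^{\nu+1}=x^\nu+H_{s_\nu}(T'(x^\nu))\,(Tx^\nu+b-x^\nu),\qquad s_\nu\in\Lambda . \tag{2}$$

The choice of $s_\nu$ is unrestricted, and may even use the solution. The value $s_\nu=(1,0)$ gives the *full Newton step*.

Algorithms A1 and A2 of [8] use weights $(\lambda_p,\eta_p)\to(0,1)$ with $(\lambda_1,\eta_1)=(1,0)$. We assume that $\lambda_p>0$ and $\eta_p\ge0$, that these pairs belong to $\Lambda$, and that the true derivative is used. Both algorithms then produce $\Lambda$-sequences. Algorithm A1 takes the first $p$ for which

$$V(x^{\nu+1})<\tfrac12\big(V(x^\nu)+V(Tx^\nu+b)\big), \tag{3}$$

so $V$ decreases at least by the factor $(1+q(T)^2)/2$. Algorithm A2 uses an adaptive factor, and also converges to $\bar x$ [8, Theorem 3.3]. Backtracking along Newton's direction corresponds to the weights $(2^{1-p},0)$.

If $y$ is the full Newton step from $x$ with matrix $A$, then

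$$y-\bar x=(I-A)^{-1}\big(Tx-T\bar x-A(x-\bar x)\big),\qquad Ty+b-y=Ty-Tx-A(y-x). \tag{4}$$

For $A=T'(x)$ and $q=q(T)$, it follows that both the error and $\sqrt V$ are multiplied by at most $2q/(1-q)$. In particular, **if $q(T)\le1/4$, then A1 always takes the full step**, because $4/9<1/2$.

## 3. AN ABSTRACT RESULT ON THE POSITION OF THE ITERATES

### 3.0 Preliminary Discussion.

For a given $x^0$, the point $x^1$ is an invertible affine function of $b$. It therefore avoids any null set for almost every $b$. Later iterates behave differently.

Suppose that $x^j$ determines $b$ up to finitely many possibilities. Then one small change of the matrix $T'(x^j)$ can send all the candidates for $x^{j+1}$ into a given dense open set. We shall obtain this finiteness by giving $T$ only finitely many tangent maps along the earlier iterates.

### 3.1 Replacement by Affine Pieces.

**Lemma 3.1:** *Let $T\in\mathcal L$ and $\theta,\sigma\in(0,1)$. Let $\mathfrak m$ be an absolutely continuous measure of mass at most $1$, concentrated on an open ball $B$. Suppose that for $\mathfrak m$-almost every $z$ we are given $r_z>0$ and a matrix $A_z$ with $|A_z-T'(z)|\le\sigma$. Put $\ell_z(x)=Tz+A_z(x-z)$. Then there are a map $h$, a finite set $Y$ and a Borel set $G$ such that:*

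*(a) $h$ is $C^1$, has compact support in $B$, and $\|h\|\le8\sigma/\theta$;*

*(b) $\mathfrak m(\mathbb R^n\setminus G)\le(n+3)\theta$;*

*(c) for each $x\in G$ there is $z\in Y$ with $|x-z|<r_z$, $(T+h)x=\ell_z(x)$ and $(T+h)'(x)=A_z$.*

*Second form: if $T\in\mathcal D$ and $\operatorname{osc}(T',z)<\sigma$ for $\mathfrak m$-almost every $z$, one can also obtain $T+h=\ell_z$ near $x$ in (c). In this form $h$ is only differentiable, but it is $C^1$ if $T$ is.*

**Proof.** A Lipschitz map agrees, together with its derivative, with a $C^1$ map outside a set of arbitrarily small Lebesgue measure [7, Section 6.6]. So there is $\varphi\in C^1$ such that $G_0=\{\varphi=T,\ \varphi'=T'\}$ satisfies $\mathfrak m(\mathbb R^n\setminus G_0)<\theta$. For the second form, take instead $\varphi=T$ and $G_0=\mathbb R^n$.

For $\mathfrak m$-almost every $z\in G_0$, all sufficiently small $r<\min(1,r_z)$ have the following properties:

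- the closed ball $\bar B(z,r)$ lies in $B$;
- $|\varphi'-\varphi'(z)|\le\sigma$ on this ball;
- $\mathfrak m\big(B(z,r)\setminus B(z,(1-\theta)r)\big)\le(n+1)\theta\,\mathfrak m(B(z,r))$.

The last one holds at each Lebesgue point where the density of $\mathfrak m$ is positive, since $1-(1-\theta)^n\le n\theta$. By Vitali's covering theorem, finitely many disjoint closed balls of this kind cover $G_0$ up to $\mathfrak m$-measure $\theta$. Let $Y$ be the set of their centres.

For each chosen ball take a smooth $\chi_z$ with values in $[0,1]$, supported in $B(z,r)$, equal to $1$ on $B(z,(1-\theta)r)$, and with $|\nabla\chi_z|\le2/(\theta r)$. Set

$$h=\sum_{z\in Y}\chi_z\,(\ell_z-\varphi).$$

On each ball, $|A_z-\varphi'|\le2\sigma$ and $|\ell_z-\varphi|\le2\sigma r$. Hence $|h|\le2\sigma$ and $|h'|\le2\sigma+4\sigma/\theta$, which gives (a).

Let $G$ be the intersection of $G_0$ with the union of the open balls $B(z,(1-\theta)r)$. Then (b) holds. Near $x\in G$ we have $T+h=\ell_z+(T-\varphi)$, which gives (c) in both forms. ∎

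### 3.2 Control of a Finite Number of Steps.

Fix $k\ge2$ and $s_0,\dots,s_{k-1}\in\Lambda$. We draw $b$ from the standard Gaussian law and consider two cases:

**(I)** $x^0$ is a fixed point of $\mathbb R^n$, and $s_0$ is arbitrary;

**(II)** $x^0$ is standard Gaussian and independent of $b$, and $s_0=(1,0)$.

Let $\mathbb P$ be the law of $(x^0,b)$. Let $X$ be $\mathcal C$, $\mathcal D$ or $\mathcal L$. If $X=\mathcal L$, we consider only case (II) with $k=2$. For every $S\in X$, the iterate $x^1$ has a density bounded by $(2/\lambda)^n$, where $\lambda$ is the first component of $s_0$. Thus the iterates $x^0,\dots,x^k$ are almost surely defined in all these situations.

Let $B_0,\dots,B_{k-1}$ be pairwise disjoint open balls, and let $K_j$ be the closed ball concentric with $B_j$ and of half its radius. For $S\in X$ and $U\subset\mathbb R^n$, let $\Gamma(S,U)$ be the event that the iterates of $S$ satisfy

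$$x^j\in K_j\ \text{ for all } j<k,\qquad\text{and}\qquad x^k\notin U\setminus\{x^0,\dots,x^{k-1}\}.$$

**Proposition 3.1:** *If $U$ is open and dense and $\varepsilon>0$, then the set $\{S\in X:\mathbb P(\Gamma(S,U))<\varepsilon\}$ has dense interior in $X$.*

**Proof.** Let $T\in X$ and $0<\zeta<1-q(T)$. Choose $\theta\in(0,1)$ with $k(n+3)\theta<\varepsilon$, and then $\sigma>0$ with $9k\sigma/\theta<\zeta$. Put

$$W=U\cap\{x:\operatorname{osc}(T',x)<\sigma\},$$

or $W=U$ if $X=\mathcal L$. The set $W$ is open and dense.

*Step 1: plan of the construction.* We construct $T_0=T,T_1,\dots,T_k$ in $X$, where $T_{j+1}-T_j$ has compact support in $B_j$ and norm at most $9\sigma/\theta$. Then $\|T_k-T\|<\zeta$.

Let $E_j$ be the event that the iterates of $T_j$ satisfy $x^i\in K_i$ for all $i\le j$. If $l\ge j$, then $T_l=T_j$ on $B_0\cup\dots\cup B_{j-1}$. So $E_j$ does not change when $T_j$ is replaced by $T_l$, and neither do $x^0,\dots,x^j$ on $E_{j-1}$.

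For $1\le j\le k$ we also construct increasing events $N_j$ with $\mathbb P(N_j)\le j(n+3)\theta$, and finite families $\mathcal F_j$ of invertible affine maps. On $E_{j-1}\setminus N_j$ they will satisfy:

- (α) each of $x^1,\dots,x^j$ equals $f(b)$ for some $f\in\mathcal F_j$;
- (β) if $j\ge2$, then $x^j\in W\setminus\{x^0,\dots,x^{j-1}\}$;
- (γ) $T_j$ is affine near $x^i$ for $2\le i<j$.

*Step 2: construction of $T_1$.* In case (I) take $T_1=T$ and $N_1=\emptyset$, since $x^1$ is already an invertible affine function of $b$.

In case (II) apply Lemma 3.1 in $B_0$, with $A_z=T'(z)$, $r_z=1$, and $\mathfrak m$ the law of $x^0$ restricted to $K_0$. Put $T_1=T+h$ and $N_1=\{x^0\in K_0\setminus G\}$. As the step is full, on $E_0\setminus N_1$ we have

$$x^1=(I-A_z)^{-1}(b+\ell_z(0))\quad\text{for some } z\in Y.$$

These finitely many maps form $\mathcal F_1$.

*Step 3: construction of $T_{j+1}$ for $1\le j<k$.* Write $s_j=(\lambda,\eta)$ and $H=H_{s_j}$. Let $\mathfrak m(D)=\mathbb P\big((E_j\setminus N_j)\cap\{x^j\in D\}\big)$. This measure is concentrated on $K_j$, and is absolutely continuous by (α).

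Take a unit vector $u$ and $\psi\in C_c^\infty(B_j)$ equal to $1$ on $K_j$. Put $\tilde T=T_j+t\psi u$, and for $f\in\mathcal F_j$ define

$$d_f(z)=\tilde Tz+f^{-1}(z)-z .$$

For a fixed $f$, the sets $\{z\in K_j:d_f(z)=0\}$ belonging to different values of $t$ are disjoint. So we can choose $t$ with $\|t\psi u\|\le\sigma$ such that all the $d_f$ are nonzero almost everywhere in $K_j$.

Fix $z\in K_j$ at which $\tilde T$ is differentiable and all $d_f(z)\ne0$. For $|A|<1$, let $\ell(x)=\tilde Tz+A(x-z)$ and

$$g_{A,f}(b)=f(b)+H(A)\big(b+\ell(f(b))-f(b)\big).$$

This affine map gives the next iterate when $x^j=f(b)$ and the tangent map of the operator at $x^j$ is $\ell$. We claim that each of the following conditions defines an open dense subset of $\{A:|A|<1\}$:

$$g_{A,f}(f^{-1}z)\in W\setminus\{f_1(f^{-1}z):f_1\in\mathcal F_j\}, \tag{5}$$

$$g_{A,f}\ \text{is invertible}. \tag{6}$$

For (5), note that

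$$g_{A,f}(f^{-1}z)=z+\lambda(I-A)^{-1}d_f(z)+\eta\, d_f(z).$$

This is a continuous and open function of $A$, because $\lambda>0$ and $d_f(z)\ne0$. The set on the right of (5) is open and dense, so its preimage is too.

For (6), let $M$ be the linear part of $f$. The linear part of $g_{A,f}$ is

$$H(A)+\big((1-\lambda-\eta)I+\eta A\big)M .$$

Its determinant is a rational function of $A$. It is nonzero at $A=\tau I$ for $\tau<1$ close to $1$, since the first term then dominates. This proves the claim.

Choose $A_z$ with $|A_z-\tilde T'(z)|\le\sigma$ satisfying (5) and (6) for every $f\in\mathcal F_j$. By continuity there is $r_z>0$ such that, for all $f\in\mathcal F_j$,

$$|f(b)-z|<r_z\ \Longrightarrow\ g_{A_z,f}(b)\in W\setminus\{f_1(b):f_1\in\mathcal F_j\}. \tag{7}$$

Apply Lemma 3.1 to $\tilde T$ in $B_j$, using the first form if $j=1$ and the second if $j\ge2$. The second form is available because $\mathfrak m$ is then concentrated on $W$, by (β), and $\tilde T-T$ is smooth on $B_j$. Put

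$$T_{j+1}=\tilde T+h,\qquad \mathcal F_{j+1}=\mathcal F_j\cup\{g_{A_z,f}:z\in Y,\ f\in\mathcal F_j\}.$$

To obtain $N_{j+1}$, add to $N_j$ the event $E_j\cap\{x^j\notin G\}$. Add also the event that $g(b)=x^0$ for some $g\in\mathcal F_{j+1}$, which is null.

On $E_j\setminus N_{j+1}$ we have $x^j=f(b)$ and $x^{j+1}=g_{A_z,f}(b)$, for some $f\in\mathcal F_j$ and $z\in Y$ with $|x^j-z|<r_z$. So (α) follows from (6), (β) from (7), and (γ) from the second form of the lemma.

*Step 4: stability.* Put $\hat T=T_k$, and let $S_l\to\hat T$ in $X$. Denote by $x^i_l$ and $x^i$ the iterates of $S_l$ and of $\hat T$. Clearly $x^1_l\to x^1$ almost surely.

By Lusin's theorem, $\hat T'$ agrees with a continuous map outside a set of arbitrarily small measure. Since $x^1_l$ and $x^1$ have uniformly bounded densities, $\hat T'(x^1_l)\to\hat T'(x^1)$ in probability. Passing to a subsequence, we get $S_l'(x^1_l)\to\hat T'(x^1)$, and hence $x^2_l\to x^2$, almost surely.

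Take a point $(x^0,b)\notin N_k$ at which these limits hold. Let $j$ be the first index less than $k$ with $x^j\notin K_j$, or $j=k$ if there is none. By (γ), $\hat T$ is affine near $x^i$ for $2\le i<j$. So, inductively, $x^i_l\to x^i$ for all $i\le j$.

If $j<k$, then $x^j_l\notin K_j$ for large $l$. If $j=k$, then (β) gives $x^k_l\in U\setminus\{x^0_l,\dots,x^{k-1}_l\}$ for large $l$. In both cases the point is eventually outside $\Gamma(S_l,U)$. By Fatou's lemma, along the subsequence,

$$\limsup_l\ \mathbb P(\Gamma(S_l,U))\le\mathbb P(N_k)<\varepsilon .$$

As the sequence $S_l$ was arbitrary, $\hat T$ is an interior point of the set in the statement. ∎

### 3.3 Position of All the Iterates.

**Theorem 3.1:** *Let $Z\subset\mathbb R^n$ be residual. For typical $T\in\mathcal D$, and also for typical $T\in\mathcal C$, the following sequences consist of distinct points and satisfy $x^\nu\in Z\cap C(T)$ for all $\nu\ge2$:*

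*(I) for almost every $b$, all the $\Lambda$-sequences with $x^0\in\mathbb Q^n$;*

*(II) for almost every $(x^0,b)$, all the $\Lambda$-sequences from $x^0$ whose first step is full.*

*For typical $T\in\mathcal L$ and almost every $(x^0,b)$, the second Newton iterate $x^2$ is defined and belongs to $Z$.*

**Proof.** Let $Z\supset\bigcap_mZ_m$, with $Z_m$ open and dense. For $S$ in $\mathcal D$ or $\mathcal C$ put

$$U_m(S)=Z_m\cap\{x:\operatorname{osc}(S',x)<1/m\}.$$

Given $T$, the open dense set $U=Z_m\cap\{x:\operatorname{osc}(T',x)<1/(2m)\}$ is contained in $U_m(S)$ whenever $\|S-T\|<1/(4m)$. Proposition 3.1 therefore shows that

$$\{S:\mathbb P(\Gamma(S,U_m(S)))<\varepsilon\}$$

has dense interior.

Intersect these sets over all $k$ and $m$, rational $\varepsilon$, finite lists of elements of $\Lambda$, rational balls $B_j$, and the laws (I) with rational $x^0$ and (II). The family is countable. So for typical $T$ all the events $\Gamma(T,U_m(T))$ are null.

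Almost surely $x^1\ne x^0$. If $x^0,\dots,x^{k-1}$ are distinct, they lie in $K_0,\dots,K_{k-1}$ for some admissible choice of rational balls. Then, almost surely, $x^k$ differs from them and lies in $\bigcap_mU_m(T)\subset Z\cap C(T)$. Induction on $k$ proves (I) and (II).

For $\mathcal L$, use the same argument with $k=2$ and $Z_m$ in place of $U_m(S)$. ∎

**Remark.** The set $Z$ may be null, or even of Hausdorff dimension zero. The index $2$ cannot be lowered, since $x^1$ has a density.

## 4. RATE OF CONVERGENCE

### 4.1 The Derivative at its Continuity Points.

Let $e^\nu=x^\nu-\bar x$. If $T\in\mathcal D$, then $Tx+b-x=-(I-T'(\bar x))(x-\bar x)+o(|x-\bar x|)$. The matrices $H_s(T'(x))$, $s\in\Lambda$, are uniformly bounded. So every $\Lambda$-sequence converging to $\bar x$ satisfies

$$e^{\nu+1}=R_{s_\nu}\big(T'(x^\nu),T'(\bar x)\big)\,e^\nu+o(|e^\nu|),\qquad R_s(A,\bar A)=I-H_s(A)(I-\bar A). \tag{8}$$

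By Theorem 3.1, the first argument of $R_s$ lies in $\Sigma(T)$. To control this set we use the following lemma, proved in the Appendix.

**Lemma 4.1:** *Let $T\in\mathcal D$, let $\Sigma$ be a finite nonempty set of matrices, and let $\sigma,\varepsilon>0$. There is an everywhere differentiable $h$ with $h(0)=0$ such that:*

*(a) $|h'(x)|+\operatorname{dist}(T'(x)+h'(x),\Sigma)\le\operatorname{dist}(T'(x),\Sigma)+\sigma$ for all $x$;*

*(b) $T'+h'\in\Sigma$ on a dense set;*

*(c) $h'=0$ outside a set of measure at most $\varepsilon$.*

Property (b) has a stable consequence. If $S\in\mathcal D$ and $\|S-(T+h)\|\le\delta$, then $S'$ is within $\delta$ of $\Sigma$ on a dense set, and so at all its continuity points. That is,

$$\operatorname{dist}(A,\Sigma)\le\delta\qquad\forall A\in\Sigma(S). \tag{9}$$

**Proposition 4.1:** *For typical $T\in\mathcal D$ and almost every $x$, the matrix $R_s(A,T'(x))$ is invertible for all $s\in\bar\Lambda$ and $A\in\Sigma(T)$.*

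**Proof.** Fix a ball $B$ and $\varepsilon>0$. It suffices to show that the operators for which the exceptional $x\in B$ have measure at most $2\varepsilon$ form a set with dense interior.

Let $T\in\mathcal D$ and $0<3\sigma<1-q(T)$. Choose a finite $\sigma$-dense subset $\Sigma$ of $\{A:|A|\le q(T)+\sigma\}$.

For fixed $x$, $s\in\bar\Lambda$ and $A\in\Sigma$, the function $t\mapsto\det R_s(A,T'(x)+tI)$ is a nonzero polynomial. Indeed, its leading coefficient is $\det H_s(A)$ if $s\ne(0,0)$, and it equals $1$ if $s=(0,0)$. As $\bar\Lambda$ is countable, Fubini's theorem gives $t\in(0,\sigma)$ such that, for almost every $x$, none of these determinants vanishes.

Put $\tilde T=T+tI$. By compactness of $\bar\Lambda$, there is $c_0>0$ such that

$$\min_{s\in\bar\Lambda,\ A\in\Sigma}|\det R_s(A,\tilde T'(x))|\ge c_0 \tag{10}$$

for all $x\in B$ outside a set of measure at most $\varepsilon$.

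Apply Lemma 4.1 to $\tilde T$ and $\Sigma$. By (a), $\|h\|\le2\sigma$, so $\hat T=\tilde T+h$ belongs to $\mathcal D$ and $\|\hat T-T\|\le3\sigma$. By (c), inequality (10) holds with $\hat T'$ in place of $\tilde T'$ outside a subset of $B$ of measure at most $2\varepsilon$.

Let $\|S-\hat T\|\le\delta$, with $\delta$ small. By (9) and uniform continuity, outside that same subset we have $|\det R_s(A,S'(x))|\ge c_0/2$ for all $s\in\bar\Lambda$ and $A\in\Sigma(S)$. ∎

Since $R_{(1,0)}(A,A)=0$, the proposition implies that $C(T)$ is typically a null set.

### 4.2 Convergence is at most Geometric.

**Theorem 4.1:** *For typical $T\in\mathcal D$ and almost every $b$, there is $c(b)>0$ with the following property. Consider any $\Lambda$-sequence with $x^0\in\mathbb Q^n$ or, for almost every $x^0$, any $\Lambda$-sequence whose first step is full. Then $x^\nu\ne\bar x$ for all $\nu$, and if $x^\nu\to\bar x$,*

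$$\liminf_{\nu\to\infty}\frac{|x^{\nu+1}-\bar x|}{|x^\nu-\bar x|}\ge c(b). \tag{11}$$

**Proof.** Take $T$ satisfying Theorem 3.1, with $Z=\mathbb R^n$, and Proposition 4.1. The iterates are distinct, so none of them is $\bar x$.

For almost every $b$, the conclusion of Proposition 4.1 holds at $x=\bar x(b)$. Let $c(b)$ be the minimum of the least singular value of $R_s(A,T'(\bar x))$ over the compact set $\bar\Lambda\times\Sigma(T)$. Then $c(b)>0$. Since $T'(x^\nu)\in\Sigma(T)$ for $\nu\ge2$, formula (8) gives (11). ∎

**Corollary 4.1:** *For typical $T\in\mathcal D$, almost every $b$ and every rational $x^0$, algorithms A1 and A2 (with $\lambda_p>0$, $\eta_p\ge0$) never stop and satisfy (11). For A1 there are $c_1,c_2>0$, depending on the run, such that*

$$c_1\Big(\frac{c(b)}2\Big)^{\nu}\le|x^\nu-\bar x|\le c_2\Big(\frac{1+q(T)^2}2\Big)^{\nu/2}\qquad\forall\,\nu .$$

*If $q(T)\le1/4$, the statements about A1 also hold for almost every $x^0$.*

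**Proof.** Both algorithms converge to $\bar x$, so Theorem 4.1 applies and gives the lower bound. The upper bound follows from (1) and (3). When $q(T)\le1/4$, the first step of A1 is full. ∎

**Remark.** At points of $C(T)$, the set of generalized differentials $\Theta(x)$ of [8] is the singleton $\{T'(x)\}$. Thus, from $x^2$ on, the slow convergence cannot be blamed on a poor choice in $\Theta(x^\nu)$.

## 5. SPECIAL CASES

### 5.1 Superlinear Convergence.

The following facts are of a classical kind (compare [13]). They show that Theorem 4.1 cannot hold for every $b$, and that the use of exact derivatives is essential to it.

**Proposition 5.1:** *From any starting point, A1 stops or converges superlinearly in each of these situations:*

*(a) $T\in\mathcal D$ and $\bar x(b)\in C(T)$, which holds for a residual set of $b$.*

*(b) $T\in\mathcal L$ is differentiable at $\bar x(b)$, and $T'(x)$ is replaced by the matrix $J(x)$ with columns $(T(x+tu_i)-Tx)/t$. Here $u_1,\dots,u_n$ is the canonical basis, $t=\sqrt{V(x)}$, and a Picard step is taken if $I-J(x)$ is singular.*

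**Proof.** In both situations $V$ decreases geometrically, so $x^\nu\to\bar x$. The matrices used tend to $T'(\bar x)$. In (a) this is continuity. In (b) it follows from differentiability at $\bar x$, because $t$ is comparable to $|x-\bar x|$ by (1).

By (4), the error after a full step is $o(|e^\nu|)$. By (1), that step passes test (3) for all large $\nu$. ∎

### 5.2 Lipschitz Operators.

For any $T\in\mathcal L$ and almost every $(x^0,b)$, Rademacher's theorem shows that $T$ is differentiable at $x^0$ and at the first Newton iterate $x^1$. Typically this goes no further, so the generalized differentials of [8] are needed with probability one.

**Theorem 5.1:** *For typical $T\in\mathcal L$ and almost every $(x^0,b)$, the operator $T$ is not differentiable at the second Newton iterate $x^2$.*

**Proof.** Write $\Delta(S,x,l)=S(x+lu_1)+S(x-lu_1)-2Sx$. This is $o(l)$ if $S$ is differentiable at $x$.

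Let $T\in\mathcal L$ and $0<2\delta<1-q(T)$. Choose points $z_i$ where $T$ is differentiable, such that every ball contains $z_i$ for infinitely many $i$. Choose $l_i>0$ with

$$l_{i+1}\le l_i/10,\qquad |\Delta(T,z_i,l_i)|\le\delta l_i/2 .$$

Let $c_i$ be the first coordinate of $z_i$, and $I_i=(c_i-l_i,c_i+l_i)$. Almost every $t\in\mathbb R$ lies in only finitely many $I_i$. Put $\kappa(t)=\operatorname{sign}(t-c_i)$ for the last such $i$, and $\kappa(t)=0$ if there is none. The function $\psi(t)=\int_0^t\kappa$ is $1$-Lipschitz, and

$$\psi(c_i+l_i)+\psi(c_i-l_i)-2\psi(c_i)\ge2l_i-4\sum_{j>i}l_j>\tfrac32\, l_i .$$

Thus $\hat Tx=Tx+\delta\psi(x_1)u_1$, where $x_1$ is the first coordinate of $x$, satisfies $\|\hat T-T\|\le\delta$ and $|\Delta(\hat T,z_i,l_i)|>\delta l_i$. It follows that the open sets

$$Z_m=\{x:|\Delta(\hat T,x,l)|>\delta l\ \text{ for some } l\in(0,1/m)\}$$

are dense. Let $Z=\bigcap_mZ_m$.

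If $\|S-\hat T\|<\delta/4$ and $x\in Z$, then $|\Delta(S,x,l)|>\delta l/2$ for arbitrarily small $l$. So $S$ is not differentiable at any point of $Z$. By Theorem 3.1, the required property is residual in this ball of operators.

Every nonempty open subset of $\mathcal L$ contains such a ball. Take a maximal disjoint family of them. Its union is open and dense, and the exceptional operators in it form a meagre set by the Banach category theorem [14, Chapter 16]. ∎

## 6. AN EXAMPLE WHERE PICARD'S ITERATION IS FASTER

By (4), a full Newton step multiplies the error by at most $2q/(1-q)$ when $q(T)\le q$. We show that this worst case is nearly attained for most data.

**Theorem 6.1:** *Let $0<q\le1/4$ and $\varepsilon>0$. There is a nonempty open set $\mathcal O\subset\mathcal D$ of operators with $q(T)<q$ having the following property. For typical $T\in\mathcal O$, all $b$ outside a set of measure at most $\varepsilon$, and almost every $x^0$, algorithm A1 takes only full Newton steps and*

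$$\frac{2q}{1-q}-\varepsilon\le\liminf_{\nu}\frac{|e^{\nu+1}|}{|e^\nu|}\le\limsup_\nu\frac{|e^{\nu+1}|}{|e^\nu|}\le\frac{2q}{1-q}.$$

**Proof.** Let $\sigma>0$ be small and $q_1=q-2\sigma$. Apply Lemma 4.1 to the operator $-q_1I$, with $\Sigma=\{q_1I\}$ and with $2^{-n}\varepsilon$ in place of $\varepsilon$. The operator $\hat T=-q_1I+h$ satisfies

$$2|\hat T'|\le|\hat T'+q_1I|+|\hat T'-q_1I|\le2q_1+\sigma .$$

Let $\mathcal O$ be the open ball in $\mathcal D$ of radius $\sigma$ about $\hat T$, and let $T\in\mathcal O$. Then $q(T)<q$, so all the steps of A1 are full and the upper bound holds.

By (9), $\Sigma(T)$ is within $\sigma$ of $q_1I$. Also, $T'(x)$ is within $\sigma$ of $-q_1I$ outside a set of measure at most $2^{-n}\varepsilon$. The image of that set under $I-T$ has measure at most $\varepsilon$.

For $b$ outside this image and $A\in\Sigma(T)$, the matrix

$$R_{(1,0)}(A,T'(\bar x))=(I-A)^{-1}(T'(\bar x)-A)$$

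is within $\varepsilon$ of $-\frac{2q}{1-q}I$, provided $\sigma$ is small enough. Theorem 3.1 (II) and formula (8) give the lower bound. ∎

On the same problems, Picard's iteration multiplies the error by less than $q$ at each step. For $q=1/7$, its ratio is below $1/7$, while that of A1 is close to $1/3$. This is the order of the counterexample in [8], now obtained for all right-hand sides outside a set of small measure.

## CONCLUSIONS

For weights as in Section 2.3, and in exact arithmetic, we have proved the following.

- For a typical differentiable contraction and almost every $b$, no choice of weights gives finite or superlinear convergence from a rational starting point. The same holds from almost every starting point after a first full step.
- In those cases the iterates $x^2,x^3,\dots$ lie in any residual set fixed in advance.
- For a typical Lipschitz contraction and almost all data, the second Newton iterate is a point of non-differentiability.
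- For each $q\le1/4$ there is an open set of differentiable contractions in which, typically and for most data, A1 nearly attains the worst rate $2q/(1-q)$.

The proof does not cover almost every starting point when the first step is damped, because $x^1$ then depends on $x^0$ even where $T$ is affine. Nor does it cover pure Picard steps ($\lambda=0$). We leave these two cases open.

## APPENDIX

**Proof of Lemma 4.1.** Let $O_1,O_2,\dots$ be the rational balls, and put $\sigma_i=2^{-i}\sigma/4$. We construct $h_i\in C_c^\infty$ successively, writing $g_0=T'$ and $g_i=g_{i-1}+h_i'$.

Choose $z_i\in O_i\cap C(T)$ different from $0,z_1,\dots,z_{i-1}$. Let $A_i\in\Sigma$ be nearest to $g_{i-1}(z_i)$, and put $a_i=A_i-g_{i-1}(z_i)$.

The map $g_{i-1}$ is continuous at $z_i$. So there is a closed ball $D_i=\bar B(z_i,r_i)$ that omits $0,z_1,\dots,z_{i-1}$, has measure at most $2^{-i}\varepsilon$, and on which $|g_{i-1}-g_{i-1}(z_i)|\le\sigma_i$.

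Fix a smooth nonincreasing $\xi$ with $\xi=1$ on $(-\infty,-2]$, $\xi=0$ on $[0,\infty)$ and $|\xi'|\le1$. Take $\delta_i>0$ with $\delta_i|a_i|\le\sigma_i$, and define

$$\chi_i(x)=\xi\Big(\delta_i\log\frac{|x-z_i|}{r_i}\Big),\qquad h_i(x)=\chi_i(x)\,a_i(x-z_i),$$

with $\chi_i(z_i)=1$. Then $|h_i'-\chi_ia_i|\le\sigma_i$ everywhere.

*A summable bound.* For $x\in D_i$ we have

$$|g_i(x)-A_i|\le(1-\chi_i(x))|a_i|+2\sigma_i,\qquad |a_i|\le\operatorname{dist}(g_{i-1}(x),\Sigma)+\sigma_i .$$

Therefore

$$\chi_i(x)|a_i|+\operatorname{dist}(g_i(x),\Sigma)\le\operatorname{dist}(g_{i-1}(x),\Sigma)+3\sigma_i ,$$

and this is trivially true outside $D_i$. Put $M_i(x)=\chi_i(x)|a_i|+\sigma_i$. Summing, we get for all $x$ and $N$

$$\sum_{i\le N}M_i(x)+\operatorname{dist}(g_N(x),\Sigma)\le\operatorname{dist}(T'(x),\Sigma)+\sigma . \tag{12}$$

*A pointwise Lipschitz bound.* We claim that

$$|h_i(y)-h_i(x)|\le M_i(x)\,|y-x|\qquad\forall\,x,y. \tag{13}$$

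Of the two points $x,y$, let $v$ be one nearest to $z_i$ and $w$ the other. Then

$$h_i(w)-h_i(v)=\chi_i(w)\,a_i(w-v)+(\chi_i(w)-\chi_i(v))\,a_i(v-z_i).$$

Since $\chi_i$ is radially nonincreasing, $\chi_i(w)\le\chi_i(x)$. The last term vanishes if $v=z_i$. Otherwise its norm is at most

$$\delta_i|a_i|\,|v-z_i|\log\frac{|w-z_i|}{|v-z_i|}\le\sigma_i|w-v| .$$

This proves (13).

*Conclusion.* As $h_i(0)=0$, inequalities (12) and (13) show that $h=\sum_ih_i$ converges everywhere. They also give $|h_i'(x)|\le M_i(x)$ and, for each $x$ and $N$,

$$\limsup_{y\to x}\frac{\big|h(y)-h(x)-\sum_ih_i'(x)(y-x)\big|}{|y-x|}\le2\sum_{i>N}M_i(x).$$

The right side tends to zero with $N$. So $h$ is differentiable everywhere, and $h'=\sum_ih_i'$.

Letting $N\to\infty$ in (12) gives (a). All $h_j$ with $j>i$ vanish near $z_i$, so $T'(z_i)+h'(z_i)=g_i(z_i)=A_i$, which gives (b). Finally, $h'=0$ outside $\bigcup_iD_i$, which gives (c). ∎
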